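# The Optimal Size of Lifted Variational Models under Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted variational inference replaces a potential over large populations by a small mixture of iid distributions, and reuses that mixture under whatever observations arrive. We determine how small the mixture can be. Consider a fixed set of finite-valued atoms with $n$ variables each, whose iid distributions have $D$ free parameters. Let the input be a mixture of iid distributions whose value probabilities are all at least $\delta$. For $\varepsilon\le 1/4$ and $\delta$ below a constant depending on $D$, the worst-case number of components needed to answer every single-variable query within $\varepsilon$, after every possible observation, is
$$\Theta_D\Big(\min\big\{n,\ \sqrt{n\log(1/\delta)\log(1/\varepsilon)}\big\}^{D}\Big).$$
The lower bound allows arbitrary iid components. The upper bound preserves every probability up to relative error. Without a floor $\delta$, approximation saves only a constant factor over exact representation in the worst case. For one binary atom of odd size it saves no component, at any error below $1/2$.

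## 1 Introduction

Sensor networks, markets and social systems contain large populations of interchangeable variables. A model of such a system is usually built once and consulted many times, each time with different measurements. A compact approximation of the model should therefore remain accurate after conditioning.

Choi and Amir [6] proposed to approximate relational potentials by mixtures of $k$ iid distributions. An individual observation only reweights the components, so the relational structure survives conditioning. Their learning procedure raises $k$ until the total variation error converges, and the result is stored for later queries. Their elimination procedure multiplies mixtures, and they suggest collapsing products that grow large. The cost of inference is thus governed by $k$. In their competing-workshops experiments, three components are enough. Their error bounds, however, place no limit on $k$ and do not involve observations.

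Two elementary bounds frame the question. For finite-valued atoms with $n$ variables each and $D$ free parameters in total, $O(n^{D})$ components represent any iid mixture exactly, while $O(n^{D/2})$ components achieve any fixed total variation error. We show that worst-case posterior accuracy requires the larger number, even when only one variable is queried. We also find the whole trade-off between the two bounds, for fixed $D$, in terms of the accuracy and of the smallest probability used by the input components. The upper and lower bounds agree up to a constant factor. Our hard inputs are exact iid mixtures, so the obstruction is present even when the de Finetti error studied in [6] is zero.

We first define **close** and **predictive** approximations (Section 2), recall the elementary bounds (Section 3), and state the results (Section 4). The upper bound comes from **moment matching on an adaptive cover** of the histograms (Section 5). The lower bound comes from a **rank argument** that uses only the answers to queries (Section 6). Section 7 discusses related work.

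## 2 Variational Potentials and Observations

There are $r$ **atoms** $X_1,\dots,X_r$. Atom $X_\ell$ consists of $n$ ground random variables (**rvs**) with values in $\{1,\dots,d_\ell\}$, where $d_\ell\ge2$. Put
$$D=\sum_{\ell}(d_\ell-1),\qquad d=D+1\ \ge\ \max_\ell d_\ell .$$
Constants written $c,C,c_0,C_1,\dots$, and those in $O(\cdot)$ and $\Theta(\cdot)$, are positive and depend only on $D$. Logarithms are natural.

A **component** is a tuple $p=(p_1,\dots,p_r)$ of probability vectors. It defines the law $p^{\otimes n}$ under which all rvs are independent and those of $X_\ell$ have distribution $p_\ell$. A **variational potential** is a mixture $P=\int p^{\otimes n}\,\pi(dp)$, where $\pi$ is a probability measure. It has **size** at most $k$ if $\pi$ can be supported on $k$ components. It is **$\delta$-bounded** if $\pi$ can be supported on components whose entries are all at least $\delta$. The case $\delta=0$ is no restriction.

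An **observation** $O$ assigns values to a subset of the rvs.

**Definition** ($\varepsilon$-predictive). $Q$ is **$\varepsilon$-predictive** for $P$ if, for every observation $O$ with $P(O)>0$, we have $Q(O)>0$ and
$$|P(X=v\mid O)-Q(X=v\mid O)|\le\varepsilon$$
for every unobserved rv $X$ and every value $v$.

**Definition** ($\varepsilon$-close). $Q$ is **$\varepsilon$-close** to $P$ if there is $a>0$ such that $aP\le Q\le(1+\varepsilon)aP$ at every valuation.

Closeness says that the Chan–Darwiche distance [4] is at most $\log(1+\varepsilon)$. It is preserved when both sides are multiplied by the same nonnegative factor, when rvs are summed out, and under normalization. For normalized $P$ and $Q$ it gives $Q\ge P/(1+\varepsilon)$, and hence total variation distance at most $\varepsilon$. So an $\varepsilon$-close potential can replace $P$ inside any larger model, and every posterior changes by at most $\varepsilon$. In particular, it is $\varepsilon$-predictive.

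Let $k_{\rm pred}(n,\delta,\varepsilon)$ be the least $k$ such that every $\delta$-bounded variational potential has an $\varepsilon$-predictive variational potential of size at most $k$. Define $k_{\rm close}(n,\delta,\varepsilon)$ in the same way. The approximation is not required to be $\delta$-bounded. We have $k_{\rm pred}\le k_{\rm close}$.

## 3 Background: Compressing Mixtures

Exact compression rests on the following form of Carathéodory's theorem.

**Lemma 1.** [16] *Let $\pi$ be a finite nonnegative measure with compact support, and let $f_1,\dots,f_k$ be continuous real functions. Some nonnegative measure on at most $k$ points of the support of $\pi$ gives each $f_i$ the same integral as $\pi$ does.*

**Exact representation.** The probability of a valuation depends only on its value-histograms, of which there are at most $(n+1)^D$. By Lemma 1, every variational potential has size at most $(n+1)^D$. For one binary atom, $P$ is determined by the moments of $\pi$ up to degree $n$. Gauss quadrature with $k$ nodes matches moments up to degree $2k-1$ [18], so size $\lfloor n/2\rfloor+1$ suffices.

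**Total variation.** Round each unit vector $\sqrt{p_\ell}$ to a net of radius $\varepsilon/\sqrt{rn}$. Squared Hellinger distance is subadditive over independent rvs, so this changes $P$ by at most $\varepsilon$ in total variation. Thus size $O((\sqrt n/\varepsilon)^D)$ suffices for this criterion, for every $\delta\ge0$.

**Second differences.** For a convex function $f$ on $\mathbb R^D$, write
$$\Delta_f(h,v)=f(h+v)+f(h-v)-2f(h).$$
As a function of $v$, this is convex, even and nonnegative, and it vanishes at $0$. Hence $\Delta_f(h,\lambda v)\le\lambda\Delta_f(h,v)$ for $0\le\lambda\le1$.

## 4 Main Results

**Theorem 2** (*Optimal Size*). *For every $D$ there are $c,C,\delta_0>0$ such that, for all $n\ge1$, $0\le\delta\le\delta_0$ and $0<\varepsilon\le1/4$,*
$$cN^D\le k_{\rm pred}(n,\delta,\varepsilon)\le k_{\rm close}(n,\delta,\varepsilon)\le CN^D,$$
*where*
$$N=\min\Big\{n,\ \sqrt{n\log(1/\delta)\log(1/\varepsilon)}\Big\},$$
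*and $N=n$ if $\delta=0$.*

In the worst case, then, answering single-variable queries costs as much as preserving every probability up to relative error. For fixed $\delta>0$ and $\varepsilon$, the size has order $n^{D/2}$. If both are inverse polynomials in $n$, it has order $(\sqrt n\log n)^D$. It reaches the order of exact representation when $\log(1/\delta)\log(1/\varepsilon)$ has order $n$.

For one binary atom we also obtain the constant.

**Theorem 3** (*One Binary Atom*). *Let $r=1$, $d_1=2$ and $0<\varepsilon<1/2$. Then*
$$\lceil n/2\rceil\le k_{\rm pred}(n,0,\varepsilon)\le\lfloor n/2\rfloor+1 .$$
*For odd $n$, both sides equal the size $(n+1)/2$ that suffices for exact representation.*

## 5 Compressing Variational Potentials

As a function of the histogram $h$, a variational potential is a Laplace transform $M(h)=\int e^{\langle\theta,h\rangle}\pi(d\theta)$. We cover the histograms by regions on which $\log M$ differs from an affine function by $O(\log(1/\varepsilon))$. We then match a bounded-order Taylor expansion of $M$ at the center of each region. The regions may be long and thin, so the main task is to count them.

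### 5.1 Covering the Histograms

We write $|S|$ for the volume of a set and $S^\circ$ for its polar. We use two classical inequalities for convex bodies in $\mathbb R^D$: $|S-S|\le4^D|S|$ [17], and $|S||S^\circ|\ge4^D/(D!)^2$ when $S=-S$ [13].

**Lemma 4** (*Covering*). *Let $F$ be differentiable and convex on $\mathbb R^D$, with all gradients in $[-T,T]^D$, and let $L>0$. There are at most $C(1+T/\sqrt L)^D$ points $h_i$, each with vectors $v_{i1},\dots,v_{iD}$, such that:*

*(i) $\Delta_F(h_i,v_{ij})\le L$ for all $i,j$;*

*(ii) the sets $h_i+\frac13V_i$ cover $[-T,T]^D$, where $V_i=\operatorname{conv}\{\pm v_{i1},\dots,\pm v_{iD}\}$.*

*Proof.* Put $f(h)=F(h)+\|h\|^2/2$ and
$$K(h)=\{v:\Delta_f(h,v)\le L\}.$$
This is a symmetric convex body inside the ball of radius $\sqrt L$. Let $T'=T+\sqrt L$.

**Step 1: nearby regions are comparable.** We claim that
$$x\in h+\tfrac12K(h)\quad\Longrightarrow\quad\tfrac14K(h)\subseteq K(x)\subseteq2K(h).\tag{1}$$
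Translate, and subtract an affine function, so that $h=0$ and $f\ge f(0)=0$. Then $f\le L$ on $K(0)$.

If $v\in\frac12K(0)$, then $x\pm v\in K(0)$. So $\Delta_f(x,v)\le2L$, and $v/2\in K(x)$.

Conversely, let $v\in K(x)$. The point $\pm v/2$ is the midpoint of $x\pm v$ and $-x$. Therefore
$$\Delta_f(0,v/2)\le\tfrac12\big(f(x+v)+f(x-v)\big)+f(-x)\le\tfrac L2+\Delta_f(0,x)\le L .$$
This proves (1).

**Step 2: small regions are rare.** We claim that
$$\int_{[-T',T']^D}\frac{dh}{|K(h)|}\le C\,(T'/\sqrt L)^D.\tag{2}$$
Consider the approximate subgradients
$$W(h)=\{\theta: f(h+v)\ge f(h)+\langle\theta,v\rangle-L\ \text{ for all }v\}.$$
Fix $h$. Let $b(v)=f(h+v)-f(h)-\langle\nabla f(h),v\rangle$ and $S=\{b\le L/2\}$. Then $S$ is a convex body with $0$ in its interior, and $S\cap(-S)\subseteq K(h)$.

Let $\xi\in\frac L2S^\circ$. For $v\in S$ we have $b(v)\ge0\ge\langle\xi,v\rangle-L$. Any other $v$ equals $tv_0$ with $t>1$ and $v_0\in\partial S$, and then $b(v)\ge tL/2\ge\langle\xi,v\rangle$. Hence $\nabla f(h)+\frac L2S^\circ\subseteq W(h)$. Since $(S\cap-S)^\circ\subseteq S^\circ-S^\circ$, the two volume inequalities give
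$$|K(h)|\,|W(h)|\ge(L/2)^D/(D!)^2.\tag{3}$$

Now let $\Omega=\{(h,\theta):h\in[-T',T']^D,\ \theta\in W(h)\}$. Taking $v$ to be $\pm\sqrt L$ times a coordinate vector shows that $\|\theta\|_\infty\le T+T'+\frac32\sqrt L\le3T'$ on $\Omega$. Thus $h+\theta\in[-4T',4T']^D$.

For two points of $\Omega$, adding their defining inequalities gives $\langle\theta-\theta',h-h'\rangle\ge-2L$. If $h+\theta=h'+\theta'$, this says that $\|h-h'\|^2\le2L$. The change of variables $(h,\theta)\mapsto(h,h+\theta)$ preserves volume, so
$$|\Omega|\le(8T')^D(2L)^{D/2}.$$
Together with (3), this proves (2).

**Step 3: packing.** Let $\lambda=1/(27D)$. Consider points $h_i\in[-T,T]^D$ for which the sets $h_i+\lambda K(h_i)$ are disjoint. By (1), each of these sets contributes at least $(\lambda/2)^D$ to the integral in (2). So there are at most $C(1+T/\sqrt L)^D$ points. Take a maximal such family.

For every $h\in[-T,T]^D$, the set $h+\lambda K(h)$ meets some $h_i+\lambda K(h_i)$, say at $x$. By (1), $K(h)\subseteq4K(x)\subseteq8K(h_i)$. Hence
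$$h-h_i\in9\lambda K(h_i)=\tfrac1{3D}K(h_i).$$
Choose $v_{i1},\dots,v_{iD}\in K(h_i)$ to maximize the absolute value of their determinant. By Cramer's rule, every point of $K(h_i)$ has coordinates in $[-1,1]$ in this basis. Thus $K(h_i)\subseteq DV_i$, which gives (ii). Part (i) follows from $\Delta_F\le\Delta_f$. □

### 5.2 Matching Moments

**Theorem 5** (*Positive Exponential Sums*). *Let $\pi$ be a finite nonzero nonnegative measure on an axis-parallel cube of half-side $A>0$ in $\mathbb R^D$. Let $U$ be an axis-parallel cube of half-side $B>0$, and let $L\ge1$. There is a nonnegative measure $\tilde\pi$ on at most*
$$C\big(\sqrt{ABL}+L\big)^D$$
*points of the support of $\pi$ such that the Laplace transforms $M$ and $\tilde M$ of $\pi$ and $\tilde\pi$ satisfy $|\tilde M-M|\le e^{-L}M$ on $U$.*

*Proof.* Translating $\theta$ multiplies both transforms by the same function, and translating $h$ reweights both measures by the same function. After these changes and a rescaling, both cubes are $[-T,T]^D$ with $T=\sqrt{AB}$. The function $F=\log M$ is convex, and its gradients lie in this cube. Apply Lemma 4.

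Let $q=\lceil3L\rceil$. By Lemma 1, choose $\tilde\pi$ to match the integrals of
$$\theta^\alpha e^{\langle\theta,h_i\rangle}\quad(|\alpha|<q)\qquad\text{and}\qquad e^{\langle\theta,h_i\pm v_{ij}\rangle}\quad(1\le j\le D)$$
for all $i$. There are $O(L^D)$ functions for each $i$, which gives the stated number of points.

Fix $i$, and define
$$\varphi(v)=e^{-\langle\nabla F(h_i),v\rangle}\frac{M(h_i+v)}{M(h_i)},\qquad
\tilde\varphi(v)=e^{-\langle\nabla F(h_i),v\rangle}\frac{\tilde M(h_i+v)}{M(h_i)} .$$
Both are Laplace transforms of nonnegative measures, so both are convex. Convexity of $F$ gives
$$1\le\varphi(v)\le e^{\Delta_F(h_i,v)}.$$
The two functions agree at the points $\pm v_{ij}$, where they are at most $e^L$. Hence both are at most $e^L$ on $V_i$.

Let $v\in V_i$. For complex $\zeta$ with $|\zeta|\le1$, we have $|\varphi(\zeta v)|\le\varphi((\operatorname{Re}\zeta)v)\le e^L$, and likewise for $\tilde\varphi$. The entire function $\zeta\mapsto\varphi(\zeta v)-\tilde\varphi(\zeta v)$ has a zero of order at least $q$ at $0$. By the Schwarz lemma,
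$$|\varphi(v/3)-\tilde\varphi(v/3)|\le2e^L3^{-q}\le e^{-L}\le e^{-L}\varphi(v/3).$$
This is the required bound on $h_i+\frac13V_i$, and these sets cover the cube. □

### 5.3 Discrete and Continuous Potentials

*Proof of the upper bound in Theorem 2.* Size $(n+1)^D$ always suffices, so assume $N<n$. Put $R=\log(1/\delta)$ and $L=\log(1/\varepsilon)$. We take $\delta_0\le1/e$, so $R\ge1$. Then $N<n$ gives $L<n$, and hence $L\le\sqrt{nRL}=N$.

Give a component the coordinates $\theta_{\ell,v}=\log(p_\ell(v)/p_\ell(d_\ell))$ for $v<d_\ell$. For the components of $P$, these lie in $[-R,R]$. A valuation with counts $h=(h_{\ell,v})_{v<d_\ell}\in[0,n]^D$ has probability
$$\int e^{\langle\theta,h\rangle}\prod_\ell p_\ell(d_\ell)^n\,\pi(dp).$$
Absorb the product into the measure, and apply Theorem 5 with $\log(3/\varepsilon)\le2L$ in place of $L$. We obtain a nonnegative combination of $O(N^D)$ components whose ratio to $P$ lies in $[1-\varepsilon/3,1+\varepsilon/3]$. Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$, its normalization is $\varepsilon$-close to $P$. □

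This supplies a guarantee for the collapsing step suggested in [6]. If an elimination run performs $g$ collapses, each $\varepsilon/(2g)$-close, then its result is $\varepsilon$-close to the exact one, because $(1+\varepsilon/(2g))^g\le1+\varepsilon$. No normalizing constant enters the error.

The upper bound also applies to continuous and hybrid atoms whose components come from fixed exponential families. Suppose the families have $D$ natural parameters in total, each in $[-A,A]$, and each rv has sufficient statistics bounded by $B$ in absolute value. Take $h$ to be the vector of summed statistics. Theorem 5 then gives an $\varepsilon$-close density with $O((\sqrt{nABL}+L)^D)$ components.

## 6 Lower Bounds

We first show how to prescribe the answers to a query. We then treat one binary atom, where counting sign changes is enough, and finally the general case.

### 6.1 Potentials with Prescribed Answers

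Let $x\in\mathbb Z_{\ge0}^D$ satisfy $d\|x\|_\infty\le n-1$. Define an observation $O_x$ as follows.

- In $X_1$, observe $x_1$ rvs with value 1, another $x_1$ rvs with value 2, and $x_j$ rvs with value $j+1$ for $2\le j<d_1$.
- Assign the remaining coordinates of $x$ to the pairs $(\ell,v)$ with $\ell\ge2$ and $v<d_\ell$. Observe that many rvs of $X_\ell$ with value $v$.

The last rv of $X_1$ is always left unobserved. Our only query is the event $E$ that it equals 1.

Under any component $p$, the probability of $O_x$ is $\prod_jt_j^{x_j}$. Here $t_1=p_1(1)p_1(2)$, and every other $t_j$ is the entry of $p$ that corresponds to coordinate $j$. Exchanging $p_1(1)$ and $p_1(2)$ changes the answer to the query and leaves this likelihood unchanged.

**Lemma 6** (*Prescribed Answers*). *Let $0<\eta\le1/4$ and $\rho=\log((d+1)/\eta)$. Let $\mu$ be a probability measure on a set of indices $z$. Let $\theta(z)\in[-R,-\rho]^D$ and $s(z)\in[\eta,1-\eta]$ be measurable. There is an $e^{-R}$-bounded variational potential $P$ such that, for every $x$ as above,*
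$$P(E\mid O_x)=\frac{\int s(z)e^{\langle\theta(z),x\rangle}\mu(dz)}{\int e^{\langle\theta(z),x\rangle}\mu(dz)} .$$

*Proof.* Fix $z$ and set $t_j=e^{\theta_j(z)}\le\eta/(d+1)$. This determines $p_1(v)$ for $v\ge3$. It also determines $p_\ell$ for $\ell\ge2$, whose last entry is at least $1-\eta$.

The entries $p_1(1)$ and $p_1(2)$ must have product $t_1\le1/12$ and sum $1-\sum_{2\le j<d_1}t_j\ge3/4$. The resulting quadratic has real roots $u_-<u_+$, with $1/3\le u_+\le1$. Therefore
$$t_1\le u_-\le3t_1\le\eta,\qquad u_+\ge1-(d+1)\max_jt_j\ge1-\eta .$$
The two orderings of the roots give two components with all entries at least $e^{-R}$. Both give $O_x$ probability $e^{\langle\theta(z),x\rangle}$. Mix them so that the mean of $p_1(1)$ is $s(z)$, and integrate over $\mu$. □

### 6.2 One Binary Atom

*Proof of Theorem 3.* The upper bound is Gauss quadrature. For the lower bound, let $n_0=\lfloor(n-1)/2\rfloor$. Choose $\eta>0$ with $2\eta<1/2-\varepsilon$, and choose $\beta$ with $\sum_{j\in\mathbb Z\setminus\{0\}}e^{-\beta j^2}\le\eta$. Apply Lemma 6 on $z\in\{0,\dots,n_0\}$ with
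$$\mu(z)\propto e^{-\beta z^2},\qquad\theta(z)=-\rho-2\beta(n_0-z).$$
Let $s(z)=1-\eta$ for even $z$, and $s(z)=\eta$ for odd $z$.

Given $O_x$ with $0\le x\le n_0$, the weight of $z$ is proportional to $e^{-\beta(z-x)^2}$. So $P(E\mid O_x)$ is at least $1-2\eta$ for even $x$, and at most $2\eta$ for odd $x$.

Let $Q$ be $\varepsilon$-predictive, with weights $w_1,\dots,w_k$ and probabilities $q_1,\dots,q_k$ for value 1. Put $t_i=q_i(1-q_i)$. With the convention $0^0=1$, the quantity
$$S(x)=Q(O_x)\big(Q(E\mid O_x)-\tfrac12\big)=\sum_iw_i\big(q_i-\tfrac12\big)t_i^x$$
satisfies $(-1)^xS(x)>0$ for $0\le x\le n_0$.

Suppose $k\le n_0$, and expand $\prod_i(t-t_i)=\sum_{x=0}^ka_xt^x$. Then $\sum_xa_xS(x)=0$. But $(-1)^{k-x}a_x\ge0$ and $a_k=1$, so $(-1)^k\sum_xa_xS(x)>0$. This contradiction shows that $k\ge n_0+1=\lceil n/2\rceil$. □

### 6.3 Multi-valued and Multiple Atoms

In higher dimensions, sign changes along lines are not enough. A further difficulty is that a predictive $Q$ may give the observations themselves very different probabilities from those under $P$. We use a pattern of answers with two scales. A coarse parity pattern forces the posteriors of $Q$ at distant observations to be nearly orthogonal on average. A faint pattern within each coarse cell then multiplies the number of independent directions.

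Fix integers $\tau\ge1$, $m\ge8\tau$ and $J\ge1$. Let
$$Y=\big\{mj+o:\ j\in\{4,5,\dots,4J\}^D,\ o\in\{0,\dots,2\tau-2\}^D\big\}.$$
Put $s_j=9/10$ if $j\in2\mathbb Z^D$, and $s_j=1/10$ for all other $j\in\mathbb Z^D$. The **target pattern** on $Y$ is
$$G(mj+o)=s_j+\alpha\psi(o),\qquad\psi(o)=\prod_{i=1}^D\frac1{o_i+1},\qquad\alpha=\frac{e^{-6D\tau}}{20}.$$

**Lemma 7** (*Realizing the Pattern*). *Let $Z=5mJ$. There is a measurable $s:\mathbb R^D\to[1/20,19/20]$ such that, for every $y\in Y$, the mean of $s$ under $\mathcal N(y,\tau I)$ conditioned on $[0,Z]^D$ is within $4De^{-m^2/(32\tau)}$ of $G(y)$.*

*Proof.* Extend $\psi$ by zero to $\{0,\dots,m-1\}^D$, and then periodically to $\mathbb Z^D$. Write its discrete Fourier expansion as $\psi(y)=\sum_\omega\hat\psi(\omega)e^{\mathrm i\langle\omega,y\rangle}$, with frequencies in $(-\pi,\pi]^D$. Each of the $m^D$ coefficients has modulus at most $(2\tau/m)^D$. Define
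$$\tilde\psi(z)=\operatorname{Re}\sum_\omega\hat\psi(\omega)e^{\tau\|\omega\|^2/2}e^{\mathrm i\langle\omega,z\rangle}.$$
Then $|\tilde\psi|\le(2\tau)^De^{\pi^2D\tau/2}\le e^{6D\tau}$. For integer $y$, the mean of $\tilde\psi$ under $\mathcal N(y,\tau I)$ is exactly $\psi(y)$.

Set $s(z)=s_j+\alpha\tilde\psi(z)$ on the cell $mj+[-m/2,m/2)^D$. For $y=mj+o\in Y$, the cube $y+[-m/4,m/4]^D$ lies in this cell and in $[0,Z]^D$. Its complement has Gaussian mass at most $\xi=2De^{-m^2/(32\tau)}$. So the unconditioned mean of $s$ is within $\xi$ of $G(y)$, and conditioning changes the mean by at most $\xi$. □

**Lemma 8** (*Lattice Sums*). *Let $\Phi$ be convex on $\mathbb R^D$, let $j$ lie in a box $\mathcal B$, and let $\kappa>0$. Suppose $\Delta_\Phi(j,v)\ge\kappa$ for every nonzero $v\in\mathbb Z^D$ with $j\pm v\in\mathcal B$. Then*
$$\sum_{v\in\mathbb Z^D:\ j\pm v\in\mathcal B}e^{-\Delta_\Phi(j,v)}\le\int_0^\infty e^{-t}(2+2t/\kappa)^D\,dt .$$

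*Proof.* The set $K_t=\{v:j\pm v\in\mathcal B,\ \Delta_\Phi(j,v)\le t\}$ is symmetric and convex. Let $\ell=\lfloor2t/\kappa\rfloor+2$. Suppose two distinct integer points $v,v'\in K_t$ were congruent modulo $\ell$. Then $\frac2\ell\cdot\frac{v-v'}2$ would be a nonzero integer point of $K_t$ with second difference at most $2t/\ell<\kappa$, contrary to the hypothesis. Thus $K_t$ contains at most $\ell^D$ integer points. The sum equals $\int_0^\infty e^{-t}\,\#(K_t\cap\mathbb Z^D)\,dt$. □

**Lemma 9** (*Rank Bound*). *There are $c_1,C_1>0$, depending only on $D$, with the following property. Let*
$$g(y)=\frac{\sum_{i=1}^kw_i\sigma_ie^{\langle\theta_i,y\rangle}}{\sum_{i=1}^kw_ie^{\langle\theta_i,y\rangle}},\qquad w_i>0,\quad\sigma_i\in[0,1],\quad\theta_i\in\mathbb R^D .$$
*Suppose $|g-G|\le\gamma$ on $Y$, where $\gamma\le3/10$, and either $\tau=1$ or $\gamma\le e^{-C_1\tau}$. Then $k\ge c_1(J\tau)^D$.*

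*Proof.* Let $F$ be the logarithm of the denominator. It is convex. The posterior weights $w_i(y)=w_ie^{\langle\theta_i,y\rangle-F(y)}$ form a probability vector $w(y)$, and $g(y)=\sum_i\sigma_iw_i(y)$. For $a\in\mathbb R^D$, define the unit vector $u_a\in\mathbb R^k$ by $u_a(i)=\sqrt{w_i(2a)}$. Direct substitution gives
$$u_a(i)u_{a'}(i)=A_{aa'}\,w_i(a+a'),\qquad A_{aa'}:=\langle u_a,u_{a'}\rangle=e^{-\Delta_F(a+a',\,a-a')/2}.\tag{4}$$

**Step 1: parity forces curvature.** Fix $o\in\{0,\dots,\tau-1\}^D$. Let $\Phi(j)=F(mj+2o)$ and $\mathcal B=[4,4J]^D$. Take $j\in2\mathbb Z^D$ and a nonzero integer vector $v$ with $j\pm v\in\mathcal B$. Divide $v$ by the greatest common divisor of its entries to obtain $v_0$. Then $j+v_0$ lies in $\mathcal B$ and not in $2\mathbb Z^D$.

The values of $G$ at $mj+2o$ and $m(j+v_0)+2o$ differ by $4/5$, so those of $g$ differ by at least $1/5$. The two posterior vectors are therefore at total variation distance at least $1/5$. Any probability vectors $w,w'$ satisfy $(\sum_i\sqrt{w_iw'_i})^2\le1-d_{TV}(w,w')^2$. By (4), this gives $\Delta_\Phi(j+v_0/2,v_0/2)\ge1/25$. Hence
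$$\Delta_\Phi(j,v)\ge\Delta_\Phi(j,v_0)=\Delta_\Phi\big(j+\tfrac{v_0}2,\tfrac{v_0}2\big)+2\Delta_\Phi\big(j,\tfrac{v_0}2\big)+\Delta_\Phi\big(j-\tfrac{v_0}2,\tfrac{v_0}2\big)\ge\tfrac1{25}.$$
So Lemma 8 applies with $\kappa=1/25$ at every $j\in2\mathbb Z^D\cap\mathcal B$.

**Step 2: the Gram matrix has small norm.** Restrict $a$ to the $\nu=(J\tau)^D$ points
$$a=mj+o,\qquad j\in\{2,4,\dots,2J\}^D,\quad o\in\{0,\dots,\tau-1\}^D .$$
Let $A$ be the resulting Gram matrix. Let $A^{(o)}$ be its diagonal block with offset $o$, and let $A_0$ be the block-diagonal matrix formed by these blocks. Note that $\operatorname{tr}A_0=\nu$.

The squared entries of $A^{(o)}$ are $e^{-\Delta_\Phi(j+j',\,j-j')}$. There are at most $(2J)^D$ values of $j+j'$, all in $2\mathbb Z^D\cap\mathcal B$, and both $2j$ and $2j'$ lie in $\mathcal B$. Lemma 8 therefore bounds the Frobenius norm by $\|A^{(o)}\|_{\rm F}^2\le\Gamma J^D$, where $\Gamma$ depends only on $D$.

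The Gram matrix of a family of vectors $u_a$ has the same Frobenius norm as $\sum_au_au_a^\top$. Splitting this sum by offsets and using the triangle inequality, we obtain
$$\|A_0\|_{\rm F}\le\sqrt{\Gamma\nu},\qquad\|A\|_{\rm F}\le\sum_o\|A^{(o)}\|_{\rm F}\le\tau^{D/2}\sqrt{\Gamma\nu}.\tag{5}$$

If $\tau=1$, then $A_0=A$ has rank at most $k$. So $\nu=\operatorname{tr}A_0\le\sqrt{k\Gamma\nu}$, and the lemma follows. From now on, assume $\gamma\le e^{-C_1\tau}$.

**Step 3: the fine pattern is positive definite.** The Hilbert matrix $(1/(i+i'+1))_{0\le i,i'<\tau}$ has least eigenvalue at least $e^{-5\tau}$. To see this, note that its quadratic form at $x$ is $\int_0^1(\sum_ix_it^i)^2dt$. The orthonormal Legendre polynomial of degree $l$ on $[0,1]$ has coefficients whose absolute values sum to
$$\sqrt{2l+1}\sum_i\binom li\binom{l+i}i\le\sqrt{2l+1}\;6^l .$$
Expanding in these polynomials and applying Cauchy–Schwarz bounds $\|x\|^2$ by the quadratic form times $\sum_{l<\tau}(2l+1)36^l\le\tau^236^{\tau-1}\le e^{5\tau}$.

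The matrix $(\psi(o+o'))_{o,o'}$ is the $D$th tensor power of the Hilbert matrix. Hence the matrix $B_{oo'}=9/10+\alpha\psi(o+o')$ satisfies
$$B\succeq\lambda I,\qquad\lambda=e^{-11D\tau}/20 .$$

**Step 4: combining the scales.** By (4), the symmetric matrix
$$H_{aa'}=\sum_i\sigma_iu_a(i)u_{a'}(i)=A_{aa'}\,g(a+a')$$
has rank at most $k$. For $a=mj+o$ and $a'=mj'+o'$, the point $a+a'$ lies in $Y$, and $G(a+a')=B_{oo'}$. Thus
$$H_{aa'}=\lambda(A_0)_{aa'}+A_{aa'}(B-\lambda I)_{oo'}+\Xi_{aa'},\qquad\|\Xi\|_{\rm F}\le\gamma\|A\|_{\rm F}.$$
The middle term is an entrywise product of two positive semidefinite matrices. By Schur's product theorem it is positive semidefinite, whatever the function $F$ is.

Let $\Pi$ be the orthogonal projection onto the kernel of $H$. Then
$$0=\operatorname{tr}(\Pi H)\ge\lambda\operatorname{tr}(\Pi A_0)-\sqrt\nu\,\|\Xi\|_{\rm F}.$$
By (5), $\operatorname{tr}(\Pi A_0)\le\gamma\lambda^{-1}\tau^{D/2}\sqrt\Gamma\,\nu$. This is at most $\nu/2$ for all $\tau\ge1$ if $C_1$ is large enough in terms of $D$. Since $I-\Pi$ has rank at most $k$,
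$$\nu/2\le\operatorname{tr}\big((I-\Pi)A_0\big)\le\sqrt k\,\|A_0\|_{\rm F}\le\sqrt{k\Gamma\nu}.$$
Therefore $k\ge\nu/(4\Gamma)$. □

*Proof of the lower bound in Theorem 2.* Let $\eta=1/20$, take $\rho$ from Lemma 6, and set $\delta_0=e^{-2\rho}$. The case $\delta=0$ follows by taking a sufficiently small positive $\delta$. So let $\delta>0$, and put $R=\log(1/\delta)\ge2\rho\ge1$ and $L=\log(1/\varepsilon)$.

**Parameters.** Choose an integer $C_2\ge8$ such that
$$4De^{-C_2^2\tau/32}\le\min\big\{\tfrac1{20},\tfrac12e^{-C_1\tau}\big\}\quad\text{for all }\tau\ge1.\tag{6}$$
Let $c_0=\min\{1/(2C_1+2),\ 1/(400dC_2^2)\}$. If $n<1/c_0$, then $N$ is bounded and the claim follows from $k_{\rm pred}\ge1$. Otherwise set
$$\tau=1+\lfloor c_0\min\{L,n\}\rfloor,\qquad m=C_2\tau,\qquad Z_*=\min\Big\{\frac n{2d},\ \sqrt{\frac{nR\tau}{8d}}\Big\}.$$
Since $\tau\le2c_0n\le n/(200dC_2^2)$, we have $5m\le Z_*$. Since $\tau\ge c_0\min\{L,n\}$ and $R\ge1$, we have $Z_*\ge cN$. Put
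$$J=\lfloor Z_*/(5m)\rfloor,\qquad Z=5mJ,\qquad b=\lfloor n/(2dZ)\rfloor .$$
Then $J\ge1$, $Z_*/2\le Z\le Z_*$, and $b\ge n/(4dZ)$.

**The potential.** Let $\mu$ have density proportional to $e^{-\|z\|^2/(2\tau)}$ on $[0,Z]^D$. Take $s$ from Lemma 7, and set
$$\theta_j(z)=-\rho-\frac{Z-z_j}{\tau b}.$$
We have $Z/(\tau b)\le4dZ^2/(\tau n)\le R/2$, so $\theta(z)\in[-R,-\rho]^D$. Lemma 6 gives a $\delta$-bounded potential $P$.

For $y\in Y$, the observation $O_{by}$ is defined, because $dbZ\le n/2\le n-1$. Given $O_{by}$, the law of $z$ is $\mathcal N(y,\tau I)$ conditioned on $[0,Z]^D$. By Lemma 7, $|P(E\mid O_{by})-G(y)|$ is at most the left side of (6).

**The bound.** Let $Q$ be $\varepsilon$-predictive for $P$, with $k$ components. All coordinates of points of $Y$ are positive. So a component with some $t_j=0$ gives probability zero to every $O_{by}$, and we discard it. Then $g(y)=Q(E\mid O_{by})$ has the form in Lemma 9: a component $p$ has exponent vector $(b\log t_j)_j$ and $\sigma=p_1(1)$.

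By (6), $|g-G|\le1/4+1/20=3/10$ on $Y$. If $\tau\ge2$, then $c_0L\ge\tau/2$, so $\varepsilon\le e^{-(C_1+1)\tau}\le\frac12e^{-C_1\tau}$. In that case (6) also gives $|g-G|\le e^{-C_1\tau}$ on $Y$. Lemma 9 now yields
$$k\ge c_1(J\tau)^D=c_1\Big(\frac Z{5C_2}\Big)^D\ge cN^D.\qquad\square$$

## 7 Related Work

Choi and Amir [6] build on the finite de Finetti bounds of Diaconis and Freedman [8], which control the distance from an extendible law to the set of all iid mixtures. Our question concerns the next step, in which the number of components is limited and the result is conditioned. Later work uses mixtures in lifted hybrid inference [5] and explains exact tractability through exchangeability [15]. Jaeger [10] proves complexity-theoretic limits on lifted inference. Our lower bounds concern one representation and need no complexity assumption.

The closest earlier result that we know is due to Ma, Wu and Yang [12]. They determine the number of components needed to approximate univariate Gaussian location mixtures in total variation and other $f$-divergences. Their upper bound uses local moment matching, following Zhang [19]. Their lower bound uses ranks and least eigenvalues of moment matrices. We borrow both general ideas. Our criteria require accuracy at observations of arbitrarily small probability, so we localize in the space of observations. Our lower bound also has no direct control of the moments of $Q$, only of certain ratios of them. The parity pattern and the Schur product in Lemma 9 address this.

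The formula for $g$ in Lemma 9 is also that of softmax attention. Recent attention coresets [11; 7] have size about $\sqrt D\,e^{\varrho}/\varepsilon$, where $\varrho$ is the product of the key and query radii, and this is nearly optimal in high dimension. Theorem 5 concerns fixed dimension and allows reweighting. Its size is polynomial in $\varrho$ and $\log(1/\varepsilon)$.

Several tools come from convex geometry. The sets $K(h)$ are analogues of Macbeath regions for functions, and (1) is their familiar overlap property [9]. Lemma 4 is a functional counterpart of the economical cap coverings of Bárány and Larman [3] and of Arya, da Fonseca and Mount [2]. The change of variables in its proof is Minty's [14]. The congruence argument in Lemma 8 goes back to Minkowski. Bounding rank through the trace and the Frobenius norm is standard [1], and the sign argument in Theorem 3 is Descartes' rule.

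## 8 Conclusions

For a fixed set of finite-valued atoms, Theorem 2 determines, up to a constant factor, the worst-case size of an iid mixture that can be reused under all observations. A constant floor on the component probabilities allows order $n^{D/2}$ components at fixed accuracy, with a guarantee that survives products and conditioning. Without a floor, no learning algorithm can guarantee fewer than order $n^D$.

These are statements about worst-case size. The hard potentials are constructed for the purpose, and the observations that expose them can be very unlikely. We have not bounded the time needed to find the compressed mixture, optimized the dependence on $D$, or proved a lower bound for continuous families.
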